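# A Reflection Proof that Minimal ℓ_p Norm Solutions of Bounded Linear Systems Are Sparsest for Small p

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fung and Mangasarian showed that, on a solvable system $Ax=a$, $Bx\ge b$, $\|x\|_\infty\le 1$, minimizing the ℓ_0 norm is equivalent to minimizing the ℓ_p norm for a small enough $p>0$. We give a short, self-contained proof of their theorem in the following form: for all small $p>0$, every ℓ_p minimizer is an ℓ_0 minimizer and yields a vertex of their lifted polytope. The proof reflects the limit of a sequence of ℓ_p minimizers through a term of that sequence. It needs only the Bolzano–Weierstrass theorem and the strict concavity of one scalar function, and it uses no theorem on the existence or number of vertices.

**Keywords:** ℓ_0 minimization, ℓ_p minimization, linear inequalities, linear programming, reflection

## 1. Introduction

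Let $A\in R^{m\times n}$, $B\in R^{k\times n}$, $a\in R^m$ and $b\in R^k$ be given, and assume throughout that the set

$$X=\{x\in R^n \mid Ax=a,\ Bx\ge b,\ \|x\|_\infty\le 1\} \tag{1}$$

is nonempty. Its sparsest points are the solutions of

$$\min_{x\in X}\ \|x\|_0, \tag{2}$$

where $\|x\|_0$ counts the nonzero components of $x$. For $0<p<1$, a continuous substitute for (2) is the ℓ_p norm minimization problem, which we write with the norm raised to the power $p$:

$$\min_{x\in X}\ f_p(x),\qquad f_p(x)=\|x\|_p^p=\sum_{i=1}^n|x_i|^p. \tag{3}$$

Fung and Mangasarian [2, Proposition 1] proved that (2) and (3) are equivalent for a suitably small $p=1/q$, with $q$ an integer, and that a common solution is found at a vertex of a polytope $T\subset R^{2n}$. Following Bradley, Mangasarian and Rosen [1], they lift (3) to a concave problem on $T$. They obtain a vertex solution for each $q$ from [7, Corollaries 32.3.3 and 32.3.4], select one of the finitely many vertices that recurs infinitely often, and let $q\to\infty$. Results for other concave penalties appear in [6, 3].

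Later work showed that *every* ℓ_p minimizer is sparsest when $p$ is small. Peng, Yue and Li [5] treat linear equations by means of the extreme points of a projected polyhedron. Yang, Chen and Xiang [9, Lemma 2.2, Proposition 2.1 and Theorem 2.2] treat the constraint $\|Ax-b\|_1\le\sigma$. They cut the feasible set along the $2^n$ orthants, show that each minimizer is an extreme point of one piece, invoke the finiteness of the set of these extreme points, and pass to a limit. Their argument carries over to (1), and it is the simplest proof of this stronger form known to us. It is adapted to neural networks in [4].

The proofs in [2, 5, 9] all construct auxiliary polyhedra on which the objective is concave, place minimizers at vertices, and rely on the theorem that a polyhedron has finitely many vertices. We replace these three stages by one observation. If minimizers $x^j$ converge to $z$, then for large $j$ the reflected point $2x^j-z$ is feasible, and one of $z$ and $2x^j-z$ is better than $x^j$ unless $x^j=z$. The equivalence is thus proved on $X$ itself. The vertex assertion is no longer a tool of the proof, and follows afterwards in two lines.

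The individual ingredients are not new. Comparing a minimizer $x$ with $x\pm d$ under a strictly concave penalty is standard; see [8, 9, 4]. The passage to the limit $p\to0$ is that of [1, 2, 9], and limits of minimizers of approximate problems are studied in [3, Theorem 1]. The feasibility of the reflected point is an instance of the classical fact that a polyhedron agrees with a cone near each of its points. Our contribution is the choice $d=x^j-z$, which we have not seen used for this theorem.

Section 2 contains the theorem and its complete proof, followed by two examples and the application to linear programs. Section 3 is a supplement showing that one vertex serves for all small $p$. Section 4 concludes.

Our notation is as follows. Vectors are columns, a prime denotes transposition, and $e$ is the vector of ones. Vector inequalities, the absolute value $|x|$, and the power $t^p$ and sign $t_*$ of a vector $t\ge0$ are all taken componentwise. Subscripts index components and the superscript $j$ indexes sequences. A vertex of a polytope is an extreme point, that is, a point of the polytope that is not the midpoint of two distinct points of it. A formula containing $\pm$ is asserted for both signs.

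## 2. Equivalence of the ℓ_0 and ℓ_p Problems by Reflection

To state the theorem in full we recall the lifted forms of (2) and (3) from [2]:

$$\min_{(x,t)}\ e't_*\quad\text{s.t.}\quad x\in X,\ -t\le x\le t, \tag{4}$$

$$\min_{(x,t)}\ e't^p\quad\text{s.t.}\quad x\in X,\ -t\le x\le t, \tag{5}$$

together with the polytope

$$T=\{(x,t)\mid x\in X,\ -t\le x\le t,\ 0\le t\le e\}. \tag{6}$$

Both objectives are nondecreasing in $t$, and the least feasible $t$ for a given $x$ is $|x|$. So $(x,|x|)$ solves (4) whenever $x$ solves (2), and solves (5) whenever $x$ solves (3). Problem (3) always has a solution, because $X$ is compact and $f_p$ is continuous.

**Proposition 1 (ℓ_p Minimizers Are Sparsest for Small p).** *Let the set $X$ in (1) be nonempty. There is a $p_0\in(0,1)$ such that, for every $p\in(0,p_0]$, every solution $x$ of (3) solves (2). Moreover $(x,|x|)$ is a vertex of $T$ that solves both (4) and (5). In particular, these conclusions hold for $p=1/q$ with any integer $q\ge 1/p_0$.*

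**Proof.** Let $x$ solve (3) for some $p\in(0,1)$. Then

$$x\pm d\in X\ \text{ and }\ |d|\le|x|\quad\Longrightarrow\quad d=0. \tag{7}$$

Indeed, write $d_i=r_ix_i$ with $|r_i|\le1$. By strict concavity, $(1+r)^p+(1-r)^p<2$ for $0<|r|\le1$. So if $d\ne0$, then

$$f_p(x+d)+f_p(x-d)=\sum_{i=1}^n|x_i|^p\big((1+r_i)^p+(1-r_i)^p\big)<2f_p(x),$$

which contradicts the optimality of $x$.

*Reflection.* Let $x^j$ solve (3) for $p=p_j\in(0,1)$, and let $x^j\to z\in X$. Put $d^j=x^j-z$, so that $x^j-d^j=z$ and $x^j+d^j=2x^j-z$. For large $j$ the hypotheses of (7) hold:

- The point $2x^j-z$ lies in $X$. It satisfies the equations in (1). Write each of the finitely many inequalities, including $-1\le x_i\le 1$, as $g\ge0$ with $g$ affine. Then $g(2x^j-z)=2g(x^j)-g(z)$ is nonnegative if $g(z)=0$, and tends to $g(z)>0$ otherwise.
- We have $|d^j_i|\le|x^j_i|$ for each $i$. The two sides are equal if $z_i=0$, and otherwise they tend to $0$ and $|z_i|>0$ respectively.

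Hence

$$x^j=z\quad\text{for all large } j. \tag{8}$$

*Equivalence.* If no $p_0$ had the first stated property, there would be exponents $p_j\to0$ and corresponding solutions $x^j$ of (3), none of which solves (2). Pass to a subsequence converging to some $z\in X$. By (8), $z$ minimizes $f_{p_j}$ on $X$ for all large $j$, so for every $y\in X$,

$$\|z\|_0=\lim_{j\to\infty}f_{p_j}(z)\le\lim_{j\to\infty}f_{p_j}(y)=\|y\|_0 .$$

Thus $x^j=z$ solves (2) for large $j$, a contradiction.

*Vertex.* Let $x$ solve (3) with $p\le p_0$. Then $(x,|x|)$ lies in $T$ and solves (4) and (5). If $(x\pm d,\ |x|\pm s)\in T$, then $x\pm d\in X$ and

$$2|d|\le|x+d|+|x-d|\le(|x|+s)+(|x|-s)=2|x|.$$

So $d=0$ by (7), and then $|x|\le|x|\pm s$ gives $s=0$. ■

The next two examples show that the inclusion of solution sets cannot be reversed, and that compactness and convexity alone would not suffice.

**Example 2 (The Scope of Proposition 1).**

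(i) Let $n=1$ and $X=[\tfrac12,1]$. Every point of $X$ solves (2), while only $\tfrac12$ solves (3). The equivalence in [2] therefore cannot mean that the two solution sets coincide.

(ii) Let $h(s)=\exp(-1/s)$ for $s>0$ and $h(0)=0$. This function is continuous and convex on $[0,\tfrac12]$, so

$$C=\{(1-s,u)\mid 0\le s\le\tfrac12,\ h(s)\le u\le1\}$$

is compact and convex. Its only sparsest point is $(1,0)$. Yet for each $p\in(0,1)$ and all small $s>0$,

$$f_p\big(1-s,h(s)\big)\le1-ps+\exp(-p/s)<1=f_p(1,0).$$

So no minimizer of $f_p$ on $C$ is sparsest.

Linear programs are covered by the device of [2, Remark 3].

**Remark 3 (Sparsest Solutions of Linear Programs).** Let $\bar x$ minimize $c'x$ on $X$. The solution set of this program is again of the form (1), with the row $-c'x\ge-c'\bar x$ appended to $Bx\ge b$. By Proposition 1, for all small $p>0$, every solution of the program having least ℓ_p norm is a sparsest solution of it.

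## 3. One Vertex for All Small p

Proposition 1 already contains the theorem of [2]. The reflection also shows quickly that the ℓ_p minimizers eventually stop changing. The corresponding statement for the constraint $\|Ax-b\|_1\le\sigma$ is due to Yang, Chen and Xiang [9, Theorem 2.2], and our pairwise comparison of minimizers follows theirs.

**Proposition 4 (Stabilization of the Solution Set).** *Let the set $X$ in (1) be nonempty. There is a $\bar p\in(0,p_0]$ such that (3) has the same solution set for all $p\in(0,\bar p]$. Consequently a single vertex of $T$ solves (4) and solves (5) for all such $p$.*

**Proof.** Let $S$ be the set of points that solve (3) for at least one $p\in(0,1)$. The derivation of (8) did not require $p_j\to0$, so every convergent sequence in $S$ is eventually constant. Since $S$ is bounded, it is finite.

For $x,y\in S$ and $p>0$,

$$f_p(x)-f_p(y)=\sum_{x_i\ne0}\exp(p\ln|x_i|)-\sum_{y_i\ne0}\exp(p\ln|y_i|).$$

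The right side is analytic in $p$ on all of $R$. It therefore either vanishes identically or has a constant nonzero sign on some interval $(0,\varepsilon]$. As there are finitely many pairs $x,y$, the ordering of $S$ by $f_p$, including ties, is the same for all $p$ in some interval $(0,\bar p]$ with $\bar p\le p_0$. The solutions of (3) are exactly the minimizers of $f_p$ on $S$, which proves the first claim. The second follows from Proposition 1. ■

## 4. Conclusion and Outlook

On a solvable bounded linear system, a convergent sequence of ℓ_p minimizers with exponents in $(0,1)$ is eventually constant, because its limit can be reflected through its terms. The theorem of Fung and Mangasarian follows from this fact and the pointwise limit $f_p\to\|\cdot\|_0$, for every minimizer and every small $p$, with no appeal to the vertex theory of polyhedra. Like the proof in [2], ours uses boundedness and gives no numerical value for $p_0$. Estimates of the threshold for related systems are given in [5, 9], and it would be of interest to obtain one from a quantitative form of the reflection.
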